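\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Symmetric Margins Remove Spurious Correlations in Linear Probes\\ under Independence, Core Symmetry and Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitening stops a linear probe from preferring a spurious feature for its scale, but the probe can still use that feature because it is predictive. We show that this remaining reliance can be removed without group labels and without a parametric model. We consider two classes and a sub-Gaussian representation in $\R^d$ that is an unknown invertible linear mixture of core and spurious features, independent given the label. We assume that the difference between the core features of two examples from opposite classes is symmetric about its mean, and that the spurious features have a bounded likelihood ratio between the classes. Under these assumptions, a low-rank correction of the whitening geometry, computed from the asymmetry of the margins, recovers the probe that would be fitted on the core features alone. With $n\gg d$ examples per class, the error is of order $\sqrt{d/n}$ for each fixed spurious distribution and class separation. In the worst case over spurious distributions the error decreases only logarithmically in $n/d$, and we prove that no method avoids this.
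\end{abstract}

\section{Introduction}

Linear probes are a common tool against spurious correlations. When group labels are available, refitting the last layer of a network on group-balanced data is often sufficient \citep{dfr}. \citet{source} propose a remedy that needs no such labels. They show that the max-margin classifier favors directions of large variance, and that whitening the representation eliminates this preference.

Whitening leaves a second cause of failure in place. If the core feature is noisy, a spurious feature carries additional information about the label, whatever its scale. Accordingly, the limiting spurious coefficient in Theorem~1 of \citet{source} is not zero, and it matches the core coefficient, in units of the two features, as the correlation approaches one. Those authors close by asking which geometry is best for robustness. The natural target is the probe that one would fit if the core features were known. We ask whether this probe can be reached using class labels only.

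Our starting point is the link between whitening and \emph{uniform margins} \citep{puli,source}. Uniform margins single out the core feature when it is free of noise. We show that \emph{symmetric margins} take over this role when there is noise. The setting has two classes and light-tailed, linearly mixed core and spurious features that are independent given the label. The between-class difference of the core features must be symmetric about its mean, as it is whenever the classes differ by a shift. The spurious features must overlap, meaning that their likelihood ratio between the classes is bounded. Their distribution and dimension are otherwise arbitrary, and they may predict the label far better than the core features do.

In this setting we prove the following, for $n$ examples per class in dimension $d$ and large $n/d$.
\begin{itemize}
\item Among probes with symmetric margins and a given mean margin, the one of smallest whitened norm uses only core features (Theorem~\ref{thm:ident}).
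\item A polynomial-time procedure without tuning parameters estimates the spurious part of the difference between the class means. Its error is $O(\sqrt{d/n})$, with a constant that depends on the spurious distribution, the class separation and the tails. It also obeys bounds that are uniform over spurious distributions (Theorem~\ref{thm:main}).
\item After this part is subtracted from the training data, regularized logistic regression on whitened features approaches the core-only probe at the same rate, on every subpopulation of non-negligible size (Theorem~\ref{thm:probe}).
\item The uniform rate is logarithmic, and it is optimal up to a factor $\sqrt{\log\log(n/d)}$ (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:theory} states the results. Section~\ref{sec:dgp} applies them to the synthetic model of \citet{source}. Section~\ref{sec:conclusion} covers limitations, and Appendix~\ref{app:proofs} contains the longer proofs.

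\section{Related work}
\label{sec:related}

\textbf{Robustness without group labels}: Methods that reweight examples by the errors of a first model typically use group labels for tuning \citep{jtt,afr}. Without assumptions or side information, core and spurious features cannot be told apart \citep{zin}. The uniform-margin theorem of \citet{puli} assumes a noise-free core feature, and \citet{nagarajan} study core features that determine the label. \citet{george} obtain a rate of $\tilde O(n^{-1/2})$ for the worst-group risk when every group is Gaussian, by estimating the full mixture. \citet{isr} recover the core subspace of a Gaussian model from several training environments, and \citet{ahuja} identify latent features at the population level from independence of their supports. We give finite-sample guarantees from a single environment, with a noisy core and no parametric family for either block.

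\textbf{Symmetry and overlap}: Symmetric noise does not affect the phase of a characteristic function near the origin. \citet{delaigle} use this fact for deconvolution with an unknown error distribution. A bounded likelihood ratio between a paired difference and its reflection is the sensitivity model of \citet{rosenbaum}. That tails can distinguish a shift from bounded selection effects is known from work on design sensitivity \citep{howard} and on identification at infinity \citep{dhault}. We combine these univariate ideas to split an unknown linear mixture in high dimension.

\textbf{Finding subspaces from projections}: Non-Gaussian component analysis whitens the data and uses test functions to produce vectors in a hidden subspace \citep{ngca}. \citet{rca} separate additive components by comparing cumulants. Our update is of this kind, with asymmetry in place of non-Gaussianity. Like the moment descent of \citet{liliang} for mixtures of regressions, it is guided by a one-dimensional distribution attached to the current iterate. It need not recover the whole hidden subspace.

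\section{Symmetric margins}
\label{sec:theory}

Let $y\in\{-1,1\}$, and let the representation be $x=A(x_c,x_s)\in\R^d$. The invertible matrix $A$ and the dimensions of the core block $x_c$ and the spurious block $x_s$ are unknown. Either block may be empty. Draw $x^+$ and $x^-$ independently from the two classes and put
\begin{align}
D:=x^+-x^-=A(D_c,D_s),\qquad \delta:=\E D,\qquad \Sigma:=\operatorname{Cov}(D).
\end{align}
Thus $\Sigma$ is the sum of the two within-class covariance matrices. We assume that $\Sigma$ is positive definite and $\delta\neq0$, and we call $\Delta:=\|\Sigma^{-1/2}\delta\|$ the \emph{class separation}. Norms are Euclidean for vectors and operator norms for matrices. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] \textbf{Independence.} The blocks $x_c$ and $x_s$ are independent given $y$.
\item[(A2)] \textbf{Core symmetry.} The vectors $D_c-\E D_c$ and $\E D_c-D_c$ have the same law.
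\item[(A3)] \textbf{Overlap.} The laws $P_+,P_-$ of $x_s$ in the two classes satisfy $\Gamma^{-1}P_-\le P_+\le\Gamma P_-$ for some $\Gamma\ge1$.
\item[(A4)] \textbf{Light tails.} For some $\sigma\ge1$, both classes satisfy $\E\exp(w^\top(x^\pm-\E x^\pm))\le\exp(\sigma^2w^\top\Sigma w/2)$ for all $w$.
\end{itemize}
Assumption (A2) holds if $x_c$ is a class mean plus noise with the same law in both classes, however skewed that law is. It also holds if each class is symmetric about its own mean, as for Gaussians with different covariances. Assumption (A3) holds with $\Gamma=1/p$ if $x_s$ depends on $y$ only through an attribute, such as the background of an image, each value of which has probability at least $p$ in each class.

The difference of the class means splits as
\begin{align}
\delta=\delta_c+\delta_s,\qquad \delta_c:=A(\E D_c,0),\qquad \delta_s:=A(0,\E D_s).
\end{align}
We call $\delta_s$ the \emph{spurious shift}. Class means and covariances cannot determine it. Indeed, two Gaussian classes with the same means and covariances satisfy (A1)--(A4) with every feature in the core. We therefore use the shape of the margin distribution.

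\begin{definition}[Symmetric margins]
A probe $w\in\R^d$ has symmetric margins if the pairwise margin $w^\top D$ is distributed symmetrically about its mean.
\end{definition}

Uniform margins are the special case in which $w^\top D$ is constant.

\begin{theorem}[Symmetric margins select the core]
\label{thm:ident}
Assume (A1)--(A4) and $\delta_c\neq0$. The problem
\begin{align}
\min_w\ w^\top\Sigma w\quad\text{s.t.}\quad w^\top\delta=1,\quad w\text{ has symmetric margins}
\end{align}
has the unique solution $w=\Sigma^{-1}\delta_c/(\delta_c^\top\Sigma^{-1}\delta_c)$. Its score $w^\top x$ depends only on $x_c$.
\end{theorem}

All statements and procedures in this paper are equivariant under invertible linear maps of $x$. By (A1), we may therefore undo $A$ and whiten each block. This gives \emph{canonical coordinates}, in which $A=I$ and $\Sigma=I$. In these coordinates, subscripts $c$ and $s$ denote the orthogonal projections of a vector on the two blocks, and we write $Z:=D-\delta$.

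\begin{proof}
Work in canonical coordinates. Fix any $w$, and let $m:=w^\top\delta_s$ and $M(z):=\E e^{zw_s^\top Z}$. By (A3), the law of $D_s$ is at most $\Gamma^2$ times the law of $-D_s$. Hence $e^{zm}M(z)\le\Gamma^2e^{-zm}M(-z)$. Since $M\ge1$, this gives
\begin{align}
e^{2zm}\le\Gamma^2\bigl(1+2\,|\E\sinh(zw_s^\top Z)|\bigr)\qquad\text{for all }z\in\R.
\label{eq:overlap}
\end{align}
Suppose that $w$ has symmetric margins. The moment generating function of $w^\top Z$ is then even. It equals $M$ times that of $w_c^\top Z$, which is positive and even by (A2). So $M$ is even and the right side of \eqref{eq:overlap} equals $\Gamma^2$, which forces $m=0$.

Every feasible $w$ therefore has $w^\top\delta_c=1$. The unique vector of smallest norm with this property is $\delta_c/\|\delta_c\|^2$, and it is feasible by (A2).
\end{proof}

\subsection{Estimating the spurious shift}

The symmetry constraint is not convex. However, a probe that violates it reveals a spurious direction. Let $D'$ be an independent copy of $D$, and define
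\begin{align}
g(u):=\E\bigl[(D-\delta)\cos(u^\top(D-D'))\bigr].
\end{align}
In canonical coordinates, $g=\operatorname{Im}(\overline\varphi\,\nabla\varphi)$, where $\varphi(u)=\varphi_c(u_c)\varphi_s(u_s)$ is the characteristic function of $Z$. The factor $\varphi_c$ is real by (A2), so
\begin{align}
g(u)=\varphi_c(u_c)^2\,G(u_s),\qquad G:=\operatorname{Im}(\overline{\varphi_s}\,\nabla\varphi_s).
\label{eq:factor}
\end{align}
In particular, $g(u)$ lies in the spurious block for every $u$. We can thus begin with the whitening geometry and add a penalty on each direction that is revealed.

We observe $n$ independent examples from each class, and pair them by index to form $D_1,\dots,D_n$. Let $\hat\delta$ and $\hat\Sigma$ be their sample mean and covariance, with divisor $n$. Define
\begin{align}
N:=\frac nd,\quad \eta:=N^{-1/8},\quad \hat\Delta:=\|\hat\Sigma^{-1/2}\hat\delta\|,\quad
\hat g(u):=\frac1{n^2}\sum_{i,j=1}^n(D_i-\hat\delta)\cos(u^\top(D_i-D_j)).
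\end{align}
List the dyadic fractions in $(0,\frac12]$ by denominator and then by size: $\frac12,\frac14,\frac18,\frac38,\dots$. Let $\mathcal T$ be the part of this list with denominators at most $2/\eta$. The procedure starts from $\Omega=\hat\Sigma$.
\begin{enumerate}
\item Compute the probe $w=\Omega^{-1}\hat\delta/\hat\Delta$.
\item Look for the first $t\in\mathcal T$ with $|w^\top\hat g(tw)|>\eta$. If there is one, add $\sqrt N\,\hat g(tw)\hat g(tw)^\top$ to $\Omega$ and return to step 1.
\item Otherwise, output $\hat\delta_s:=\hat\delta-\hat\Sigma\Omega^{-1}\hat\delta$.
\end{enumerate}
If $\hat\Sigma$ is singular or $\hat\delta=0$, the output is $0$. The procedure uses neither $\Gamma$ nor $\sigma$ nor the number of groups.

\begin{theorem}[Recovery of the spurious shift]
\label{thm:main}
For $n\ge d$, the procedure takes $O(nd^2+n^{3/2}d)$ arithmetic and trigonometric operations. Assume (A1)--(A4), and let $\varepsilon:=\|\Sigma^{-1/2}(\hat\delta_s-\delta_s)\|$. With probability at least $1-e^{-5d}$, the following bounds hold.
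\begin{enumerate}
\item[(i)] \textbf{Fixed spurious distribution.} There are $C_1,N_1$, depending only on $(P_+,P_-,\Delta,\sigma)$, such that $N\ge N_1$ implies
\begin{align}
\varepsilon\le C_1\sqrt{d/n}.
\end{align}
\item[(ii)] \textbf{Worst case.} There are an absolute constant $C$ and a threshold $N_0$, depending only on upper bounds for $\Delta$ and $\sigma$, such that $N\ge N_0$ implies
\begin{align}
\varepsilon\le C\sigma\log(3\Gamma)\sqrt{\frac{\log\log N}{\log N}}.
\end{align}
\item[(iii)] \textbf{Finitely many groups.} Suppose also that $x_s=b_a+\zeta$. Here the attribute $a$ takes $K\ge2$ values, each with probability at least $p$ in each class, the $b_a$ are fixed vectors, and $\zeta$ is independent of $(y,a)$. Then $N\ge N_0$ implies
\begin{align}
\varepsilon\le Cp^{-1}\sqrt{K(1+\Delta)}\;N^{-1/(32K^2)}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constants do not depend on $A$, and they depend on the core block only through $\Delta$ and $\sigma$. Part (iii) needs no separation between the groups.

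\subsection{The resulting probe}

The single vector $\delta_s$ is all that we need to know about the spurious block. Let $\mu$ be the average of the two class means and $\hat\mu$ the mean of the $2n$ examples. We subtract the estimated spurious shift from the training data, and fit logistic regression with a whitened $\ell_2$ penalty $\tau>0$:
\begin{align}
\hat w:=\arg\min_w\ \frac1{2n}\sum_{i=1}^{2n}\ell\Bigl(y_iw^\top\bigl(x_i-\hat\mu-\tfrac12y_i\hat\delta_s\bigr)\Bigr)+\tau w^\top\hat\Sigma w,\qquad \ell(u):=\log(1+e^{-u}).
\label{eq:probe}
\end{align}
A test point receives the score $\hat f(x):=\hat w^\top(x-\hat\mu)$, with no correction.

We compare this with the \emph{core-only probe} $f^\circ(x):=w^{\circ\top}(x-\mu)$. Here $w^\circ$ minimizes $\E\ell(yw^\top(x-\mu))+\tau w^\top\Sigma w$, with balanced classes, among all $w$ whose score depends only on $x_c$.

\begin{theorem}[Recovery of the core-only probe]
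\label{thm:probe}
Assume (A1)--(A4). There are $C_2,N_2$, depending only on $\tau$ and upper bounds for $\Delta$ and $\sigma$, such that the following holds for $N\ge N_2$ with probability at least $1-e^{-5d}$. For every $p>0$ and every subpopulation $H$ of one class that has probability at least $p$ within that class,
\begin{align}
\|\Sigma^{1/2}(\hat w-w^\circ)\|\le C_2\bigl(\varepsilon+\sqrt{d/n}\bigr),\qquad
\E\bigl[|\hat f(x)-f^\circ(x)|\ \big|\ H\bigr]\le\frac{C_2}{\sqrt p}\bigl(\varepsilon+\sqrt{d/n}\bigr),
\end{align}
where $\varepsilon$ is as in Theorem~\ref{thm:main} and the expectation is over a test point.
\end{theorem}

The proof is in Appendix~\ref{app:probe}. Since $\ell$ is $1$-Lipschitz, the second bound also controls the difference in logistic risk on $H$. By (A1), $f^\circ$ has the same risk on all groups within a class that are defined by the spurious features. The fitted probe therefore inherits this property in the limit.

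\subsection{Limits of any method}

None of (A2)--(A4) can simply be dropped. Without (A2), the spurious block could be relabeled as core. Without (A3), a Gaussian feature with a shifted mean could belong to either block. Without (A4), the same is true of a shifted Laplace feature, whose likelihood ratio is bounded. A truncated Gaussian comes close to this ambiguity, which explains the slow rate in Theorem~\ref{thm:main}(ii).

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $\Gamma>1$ and $d\ge d_0$, and let $N=n/d$ exceed a threshold that depends only on $\Gamma$. Consider models that satisfy (A1)--(A4) with this $\Gamma$, $\sigma=1$ and $\Delta\le2$.
\begin{enumerate}
\item[(i)] For every estimator $\tilde\delta_s$, there is such a model in which $\|\Sigma^{-1/2}(\tilde\delta_s-\delta_s)\|\ge c\log\Gamma/\sqrt{\log N}$ with probability at least $1/2$.
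\item[(ii)] For every method that outputs a linear probe, there are such a model and a balanced test distribution on which, with probability at least $1/2$, its classification error exceeds that of the best linear probe on $x_c$ by at least $c\log^2\Gamma/\log N$. The test distribution preserves the law of $x_c$ given $y$ and makes $x_s$ independent of $(y,x_c)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\Gamma\ge2$ and bounded $\sigma$, part (i) matches Theorem~\ref{thm:main}(ii) up to a factor of order $\sqrt{\log\log N}$. It also shows that the constants in Theorem~\ref{thm:main}(i) have to depend on the spurious distribution.

\section{Synthetic data-generating process}
\label{sec:dgp}

We now consider the model that \citet{source} take from \citet{sagawa} and \citet{puli}. The labels are balanced, and an attribute $a\in\{-1,1\}$ equals $y$ with probability $(1+\rho)/2$, where $0<\rho<1$. Given $(y,a)$, the features are independent, with
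\begin{align}
x_1\sim\mathcal N(y,\sigma_y^2),\qquad x_2/\gamma\sim\mathcal N(a,\sigma_a^2),\qquad (x_3,\dots,x_d)\sim\mathcal N\Bigl(0,\frac{\sigma_\epsilon^2}{d-2}I\Bigr).
\end{align}
All scale parameters are positive. Solving the normal equations shows that the population least-squares probe has
\begin{align}
\frac{\gamma w_2}{w_1}=\frac{\rho\sigma_y^2}{1+\sigma_a^2-\rho^2}.
\label{eq:ratio}
\end{align}
For $\sigma_y=\sigma_a$, this is also the limiting ratio that \citet{source} obtain for the whitened max-margin classifier when $d/n$ tends to a limit above one. The ratio is always positive. When it exceeds one, least squares misclassifies most of each minority group, even with unlimited data.

This model satisfies (A1)--(A4), with $x_s=x_2/\gamma$ and all other coordinates in the core. The quantities $(P_+,P_-,\Delta,\sigma)$ depend only on $(\rho,\sigma_y,\sigma_a)$. By Jensen's inequality, $w^\circ$ puts no weight on the noise coordinates, so $f^\circ$ is a positive multiple of $x_1$. Within each group $(y,a)$, the score $\hat f$ is Gaussian. Theorems~\ref{thm:main}(i) and~\ref{thm:probe} show that its mean and standard deviation are within $O(\sqrt{d/n})$ of those of $f^\circ$. For large $n/d$, with probability at least $1-2e^{-5d}$, the worst-group error is therefore
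\begin{align}
\Phi(-1/\sigma_y)+O\bigl(\sqrt{d/n}\bigr),
\end{align}
where $\Phi$ is the standard normal distribution function. The constants depend only on $(\rho,\sigma_y,\sigma_a,\tau)$.

No classifier has worst-group error below $\Phi(-1/\sigma_y)$, because this is the Bayes error when the four groups have equal weight. The corrected probe thus attains the optimum in the limit, however large the ratio in \eqref{eq:ratio} is.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Whitening uses the second moment of the margins, and it removes the advantage that a feature gains from its scale. Under independence, core symmetry, overlap and light tails, the asymmetry of the margins reveals which part of the difference between the class means is spurious. A low-rank correction of the whitening geometry then leads to the core-only probe. This does not require spurious features to have large variance, or core features to be the more predictive ones.

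The results have several restrictions. They concern two classes and $n\gg d$, so they do not cover the overparameterized regime analyzed by \citet{source}. Independence excludes attributes that change the noise in the core features. If the two classes have differently skewed core features, the procedure can mistake part of the core for a spurious feature. Finally, the thresholds were chosen to keep the proofs short, the constants may be large, and we report no experiments. How closely pretrained representations satisfy the assumptions remains an empirical question.

\appendix
\section{Proofs}
\label{app:proofs}

We use canonical coordinates in Appendices~\ref{app:main} and~\ref{app:probe}. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first bound the number of updates and the sampling error. Part (i) then follows by comparison with a noise-free run. For parts (ii) and (iii), we reduce the error to the scalar $w^\top\delta_s$ and bound it using the stopping rule.

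\paragraph{Number of updates.}
The potential $\hat\delta^\top\Omega^{-1}\hat\delta/\hat\Delta^2=w^\top\Omega w$ starts at $1$ and is nonnegative. By Cauchy--Schwarz, $(v^\top\hat g(u))^2\le v^\top\hat\Sigma v$ for all $u,v$. Hence $\hat g^\top\Omega^{-1}\hat g\le\hat g^\top\hat\Sigma^{-1}\hat g\le1$. By the Sherman--Morrison formula, each update lowers the potential by
\[
\frac{\sqrt N\,(w^\top\hat g)^2}{1+\sqrt N\,\hat g^\top\Omega^{-1}\hat g}\ge\frac{\eta^2}2 .
\]
So the number $T$ of updates, and the probe in every round, satisfy
\begin{align}
T\le2\eta^{-2},\qquad w^\top\hat\Sigma w\le w^\top\Omega w\le1 .
\label{eq:rounds}
\end{align}
The addition formula for the cosine factors the double sum in $\hat g$. Given the margins $w^\top D_i$, each test in step 2 therefore costs $O(n)$. A round costs $O(nd+n/\eta+d^2)$, and the initial whitening costs $O(nd^2)$. This gives the stated operation count.

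\begin{lemma}[Sampling error]
\label{lem:sampling}
Let $n\ge d$ and $\xi:=C_0\sigma^2N^{-1/2}=C_0\sigma^2\eta^4$, where $C_0\ge1$ is a sufficiently large absolute constant. With probability at least $1-e^{-5d}$,
\[
\|\hat\delta-\delta\|\le\xi,\qquad\|\hat\Sigma-I\|\le\xi,\qquad\sup_{\|u\|\le1}\|\hat g(u)-g(u)\|\le\xi .
\]
\end{lemma}

\begin{proof}
For $u,v$ in the unit ball, let $F_{u,v}(Z):=(v^\top Z)\psi(u^\top Z)$, where $\psi$ is the sine, the cosine or the identity. By (A4), linear forms in $Z$ are sub-Gaussian, and a product of two sub-Gaussian variables is sub-exponential. Hence $F_{u,v}-F_{u',v'}$ has sub-exponential norm at most $C\sigma^2(\|u-u'\|+\|v-v'\|)$.

Take $2^{-j}$-nets of the set of pairs $(u,v)$, of size at most $e^{Cdj}$ for $j\ge1$, starting from $\{(0,0)\}$ at level $0$. Apply Bernstein's inequality \citep[Section~2.8]{vershynin} and a union bound to the links from each point at level $j$ to a nearest point at level $j-1$. Except with probability $e^{-10dj}$, the centered empirical means of all these increments are at most $C\sigma^22^{-j}(\sqrt{dj/n}+dj/n)$ in absolute value. Summing over $j$ shows that, with the stated probability, the empirical mean of every $F_{u,v}$ is within $C\sigma^2N^{-1/2}$ of its expectation.

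Let $\alpha(u):=\E Ze^{iu^\top Z}$, and let $\hat\alpha$ and $\hat\varphi$ be the empirical versions of $\alpha$ and $\varphi$. We have shown that $\|\hat\alpha-\alpha\|\le C\sigma^2N^{-1/2}$ on the unit ball. The same bound holds for $\bar Z=\hat\delta-\delta=\hat\alpha(0)$. It holds for $|\hat\varphi-\varphi|$ as well, since $\nabla(\hat\varphi-\varphi)=i(\hat\alpha-\alpha)$ and $\hat\varphi(0)=\varphi(0)$. The bound for $\hat g$ follows from
\[
\hat g=\operatorname{Re}\bigl[(\hat\alpha-\bar Z\hat\varphi)\,\overline{\hat\varphi}\bigr],\qquad g=\operatorname{Re}[\alpha\overline\varphi],\qquad \|\alpha\|,|\varphi|,|\hat\varphi|\le1 .
\]
Finally, $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^\top-\bar Z\bar Z^\top$, and the case in which $\psi$ is the identity controls the first term. For the second, $\|\bar Z\|^2\le\|\bar Z\|$ if $\|\bar Z\|\le1$. Otherwise $C\sigma^2N^{-1/2}\ge1$, and $\|\bar Z\|^2\le\|n^{-1}\sum_iZ_iZ_i^\top\|\le2C\sigma^2N^{-1/2}$.
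\end{proof}

From now on we work on this event, and take $N$ large enough that $\xi\le\eta/2\le1/2$. Then $\hat\Sigma\succeq I/2$. If $\hat\delta=0$, then $\varepsilon\le\|\delta\|\le\xi$ and we are done. Otherwise, \eqref{eq:rounds} gives $\|w\|^2\le2$ in every round, and $\hat\Delta\le2(1+\Delta)$. For $0\le t\le\frac12$ we have $\|tw\|^2\le\frac12$. So Lemma~\ref{lem:sampling} applies at $u=tw$, and $\varphi_c(tw_c)\ge1-\|tw\|^2/2\ge\frac34$.

\paragraph{Part (i).}
We define a noise-free run inside the spurious block. Given vectors $g_1,\dots,g_j$, let $\Pi_j$ be the projection on their span, with $\Pi_0=0$. Put $v_j:=(I-\Pi_j)\delta_s/\Delta$, so that $\|v_j\|\le1$.

Suppose that $v_j\neq0$, and hence $v_j^\top\delta_s=\Delta\|v_j\|^2>0$. We claim that $v_j^\top G(tv_j)\neq0$ for some dyadic $t\in(0,\frac12]$. On this interval $\operatorname{Re}\varphi_s(tv_j)>0$, and
\[
v_j^\top G(tv_j)=|\varphi_s(tv_j)|^2\,\frac{d}{dt}\arg\varphi_s(tv_j).
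\]
If the claim failed, continuity would give $\E\sin(tv_j^\top Z)=0$ on $[0,\frac12]$. The function $z\mapsto\E\sinh(zv_j^\top Z)$ is entire by (A4), so it would vanish identically. Then \eqref{eq:overlap} would give $v_j^\top\delta_s=0$, a contradiction.

Let $t_{j+1}$ be the first such $t$ in the infinite dyadic list, and put $g_{j+1}:=G(t_{j+1}v_j)$. The vector $v_j$ is orthogonal to $g_1,\dots,g_j$ but not to $g_{j+1}$, so the $g_i$ are linearly independent. The run therefore ends at some $J\le\dim x_s$ with $v_J=0$, which means that $\Pi_J\delta=\delta_s$. The entire run depends only on $(P_+,P_-,\Delta)$, and so do the constants in the $O(\cdot)$ terms below.

We show by induction that, for large $N$, the procedure makes exactly $J$ updates, and that its $i$-th update vector is $\kappa_ig_i+O(\xi)$ for some $\kappa_i\in[\frac12,1]$. Suppose that this holds for the first $j$ update vectors, and collect them as the columns of $B$. For $j\ge1$ and large $N$, the singular values of $B$ are bounded above and away from zero. Since $N^{-1/2}\le\xi$, the Woodbury identity gives
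\[
\Omega^{-1}=\hat\Sigma^{-1}-\hat\Sigma^{-1}B\bigl(N^{-1/2}I+B^\top\hat\Sigma^{-1}B\bigr)^{-1}B^\top\hat\Sigma^{-1}=I-\Pi_j+O(\xi).
\]
The last expression is also valid for $j=0$. As $\hat\Delta=\Delta+O(\xi)$, we get $w=\delta_c/\Delta+v_j+O(\xi)$. By Cauchy--Schwarz, $G$ is bounded by $1$ and is $\sqrt2$-Lipschitz. Hence \eqref{eq:factor} gives, uniformly over $t\in\mathcal T$,
\[
\hat g(tw)=\kappa(t)G(tv_j)+O(\xi),\qquad w^\top\hat g(tw)=\kappa(t)\,v_j^\top G(tv_j)+O(\xi),
\]
where $\kappa(t):=\varphi_c(tw_c)^2\in[\frac12,1]$.

Now $\eta\to0$ and $\xi/\eta\to0$ as $N\to\infty$. If $j<J$ and $N$ is large, every frequency before $t_{j+1}$ therefore gives a value below $\eta$, while $t_{j+1}$ belongs to $\mathcal T$ and gives a value above $\eta$. This completes the induction step. If $j=J$, every frequency gives a value below $\eta$, and the procedure stops. Its output is $\hat\delta-\hat\Sigma\Omega^{-1}\hat\delta=\Pi_J\delta+O(\xi)=\delta_s+O(\xi)$. This proves part (i).

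\paragraph{Reduction to one dimension.}
Let $w$ and $\Omega$ now denote the final values, and let $\hat g_1,\dots,\hat g_T$ be the update vectors. Put
\[
b:=\hat\Delta w=\Omega^{-1}\hat\delta,\qquad h:=\hat\delta_s=(\Omega-\hat\Sigma)b=\sqrt N\sum_j(\hat g_j^\top b)\hat g_j,\qquad e:=\delta-b-h,\qquad m:=w^\top\delta_s .
\]
By \eqref{eq:factor} and Lemma~\ref{lem:sampling}, the core part of each $\hat g_j$ has norm at most $\xi$. By \eqref{eq:rounds}, $\sqrt N\sum_j(\hat g_j^\top b)^2\le b^\top\Omega b\le\hat\Delta^2$. Cauchy--Schwarz and $\sqrt N=\eta^{-4}$ then give $\|h_c\|\le\xi(T\sqrt N)^{1/2}\hat\Delta\le\sqrt2\,\xi\eta^{-3}\hat\Delta$. Also $e=(\delta-\hat\delta)+(\hat\Sigma-I)b$. Together, these yield
\begin{align}
\|h_c\|+\|e\|\le C\sigma^2(1+\Delta)\eta,\qquad \varepsilon\le\|b_s\|+\|h_c\|+\|e\|,
\label{eq:err}
\end{align}
where the second bound uses $\delta_s=b_s+h_s+e_s$. Moreover $b^\top h\ge0$, so $b_s^\top h_s\ge-\|b\|\,\|h_c\|$. Taking the inner product of $\delta_s=b_s+h_s+e_s$ with $b_s$ therefore gives
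\begin{align}
\|b_s\|^2\le\hat\Delta\,m+C\sigma^2(1+\Delta)^2\eta .
\label{eq:bs}
\end{align}
It remains to bound $m$ from above.

\begin{lemma}[Approximate symmetry at termination]
\label{lem:stop}
Suppose that $w^\top Z$ has the law of $X_0+X$, where $X_0$ and $X$ are independent and centered and $X_0$ is symmetric. Then $|\E\sin(tX)|\le5\eta$ for $|t|\le\frac12$.
\end{lemma}

\begin{proof}
Let $f(t):=w^\top g(tw)$. By the stopping rule, $|f|\le\eta+\sqrt2\xi$ on $\mathcal T$. Since $\|w\|^2\le2$, Cauchy--Schwarz gives $|f'|\le3$. Each point of $[0,\frac12]$ is within $\eta$ of $\mathcal T$, so $|f|\le5\eta$ on this interval. There we have $\operatorname{Re}\varphi(tw)\ge\frac34$ and $f=|\varphi(tw)|^2\theta'$, where $\theta(t):=\arg\varphi(tw)$. Hence $|\theta|\le\frac12\cdot\frac{16}9\cdot5\eta\le5\eta$. The characteristic function of $X_0$ is real and at least $\frac34$ on the interval. So $\theta(t)$ is also the argument of $\E e^{itX}$, and $|\E\sin(tX)|\le|\theta(t)|$.
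\end{proof}

\paragraph{Part (ii).}
We extend the bound of Lemma~\ref{lem:stop} from the imaginary to the real axis, so that we can use \eqref{eq:overlap}.

\begin{lemma}[Extrapolation]
\label{lem:extra}
Let $s>0$. Suppose that $\E e^{zX}\le e^{s^2z^2/2}$ for real $z$, and that $|\E\sin(tX)|\le\beta$ for $|t|\le\frac12$. Let $k\ge1$ be an integer such that $R:=\sqrt k/s$ satisfies $R\ge5$ and $\beta R^k\le1$. Then $|\E\sinh(RX/5)|\le4$.
\end{lemma}

\begin{proof}
The entire function $S(z):=\E\sinh(zX)$ is bounded by $e^{k/2}$ on $|z|\le R$. Let $Q$ be its Taylor polynomial of degree $k-1$. Cauchy's estimates give $|S(z)-Q(z)|\le2e^{k/2}(|z|/R)^k$ for $|z|\le R/2$. In particular, $|Q|\le\beta+2e^{k/2}(2R)^{-k}$ on the segment $[-i/2,i/2]$.

We use Bernstein's classical growth bound: a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded at $u\in\mathbb C$ by $\max_\pm|u\pm\sqrt{u^2-1}|^k\le(2|u|+1)^k$. After the segment is rescaled to $[-1,1]$, the growth factor at $z=R/5$ is at most $(4R/5+1)^k\le R^k$. Therefore
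\[
|S(R/5)|\le\beta R^k+2(\sqrt e/2)^k+2(\sqrt e/5)^k\le4.\qedhere
\]
\end{proof}

Write $L:=\log N$ and $r:=\sigma\log(3\Gamma)\sqrt{(\log L)/L}$. If $\|w_s\|<1/L$, then $\|b_s\|\le2(1+\Delta)/L\le r$ for $N\ge N_0$.

Otherwise, apply Lemmas~\ref{lem:stop} and~\ref{lem:extra} with
\[
X_0=w_c^\top Z,\qquad X=w_s^\top Z,\qquad s=\sqrt2\sigma\|w_s\|,\qquad\beta=5\eta,\qquad k=\lfloor L/(15\log L)\rfloor .
\]
Here $1/L\le s\le2\sigma$. For $N\ge N_0$ we therefore have $5\le R\le L^{3/2}$ and $\beta R^k\le5N^{-1/8}N^{1/10}\le1$. Inequality \eqref{eq:overlap} at $z=R/5$ now gives $e^{2Rm/5}\le9\Gamma^2$, that is,
\[
m\le5\log(3\Gamma)\,s/\sqrt k\le Cr\|w_s\| .
\]
By \eqref{eq:bs}, $\|b_s\|^2\le Cr\|b_s\|+C\sigma^2(1+\Delta)^2\eta$. So $\|b_s\|\le Cr$ for $N\ge N_0$. In both cases, \eqref{eq:err} gives $\varepsilon\le Cr$.

\paragraph{Part (iii).}
Let $a^+$ and $a^-$ be the attributes of the two examples in a pair, and put $U:=w_s^\top(b_{a^+}-b_{a^-})$. Then $\E U=m$. The difference of two copies of $\zeta$ is symmetric, so Lemma~\ref{lem:stop} applies to $X:=U-m$. Every value of $X$ has probability at least $p^2$, and $\E X^2\le2$. Hence $|X|\le\sqrt2/p$.

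We may assume that $m>0$. The support of $U$ is symmetric about zero and contains at most $K(K-1)/2$ positive points. Let $u_*$ be its maximum. Then $X$ takes the value $x_0:=-(u_*+m)$, while its positive values $x_1,\dots,x_J$ are at most $u_*-m$ and number $J\le K(K-1)/2$.

Put $\omega:=p/(2K)$. Then $\omega|X|\le1$, and $(2J+1)\omega\le\frac12$ because $p\le1/K$. Consider
\[
q(x):=-\sin(\omega x)\prod_{j=1}^J(\cos\omega x-\cos\omega x_j)^2 .
\]
This is a linear combination of sines with frequencies at most $\frac12$, and the absolute values of its coefficients sum to at most $4^J$. Thus $\E q(X)\le4^J\cdot5\eta$.

On the other hand, $q$ is nonnegative at every value of $X$. Using $\sin u\ge u/2$ on $[0,1]$ and $|x_0|-x_j\ge2m$, we have $\sin(\omega|x_0|)\ge\omega m/2$ and
\[
\cos\omega x_j-\cos\omega x_0=2\sin\frac{\omega(|x_0|+x_j)}2\,\sin\frac{\omega(|x_0|-x_j)}2\ge2(\omega m/2)^2 .
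\]
So $\E q(X)\ge p^24^J(\omega m/2)^{4J+1}$. Since $\omega m\le1$ and $4J+1\le2K^2$, it follows that
\[
m\le\frac{4K}p\Bigl(\frac{5\eta}{p^2}\Bigr)^{1/(2K^2)}\le CKp^{-2}N^{-1/(16K^2)} .
\]
Substituting this into \eqref{eq:bs} and \eqref{eq:err} proves part (iii), because the remaining terms are at most $N^{-1/32}$ for $N\ge N_0$.\qed

\subsection{Proof of Theorem~\ref{thm:probe}}
\label{app:probe}

In this proof, $C$ may depend on $\tau$ and on upper bounds for $\Delta$ and $\sigma$. Let $y$ be uniform, and define
\[
z:=y(x-\mu)-\delta_s/2,\qquad F(w):=\E\ell(w^\top z)+\tau\|w\|^2 .
\]
Given $y$, the vector $z_s$ has mean zero and is independent of $z_c$. Jensen's inequality gives $F(w)\ge F(w_c)+\tau\|w_s\|^2$. On the core block, $F$ is the objective that defines $w^\circ$. Hence $w^\circ$ minimizes $F$ over all of $\R^d$. In particular, $\nabla F(w^\circ)=0$ and $\tau\|w^\circ\|^2\le\log2$.

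Let $z_1,\dots,z_{2n}$ be the values of $z$ in the sample. They are independent and sub-Gaussian, and $|\ell'|\le1$. Hoeffding's and Bernstein's inequalities on a net of the unit sphere show that, for $N\ge N_2$ and with probability at least $1-e^{-5d}$,
\[
\|\hat\mu-\mu\|+\|\hat\Sigma-I\|+\Bigl\|\frac1{2n}\sum_i\ell'(w^{\circ\top}z_i)z_i+2\tau w^\circ\Bigr\|\le CN^{-1/2}\le\frac12,\qquad\Bigl\|\frac1{2n}\sum_iz_iz_i^\top\Bigr\|\le C .
\]
The objective in \eqref{eq:probe} is $\hat F(w)=\frac1{2n}\sum_i\ell(w^\top(z_i+e_i))+\tau w^\top\hat\Sigma w$, where $\|e_i\|\le\varepsilon':=\varepsilon/2+\|\hat\mu-\mu\|$. Since $|\ell''|\le\frac14$, the $e_i$ change its gradient at $w^\circ$ by at most
\[
\varepsilon'+\frac{\|w^\circ\|\varepsilon'}4\sup_{\|u\|=1}\frac1{2n}\sum_i|u^\top z_i|\le C\varepsilon' .
\]
Thus $\|\nabla\hat F(w^\circ)\|\le C(\varepsilon+N^{-1/2})$. The Hessian of $\hat F$ is at least $2\tau\hat\Sigma\succeq\tau I$, which proves the first bound.

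For the second bound, write $\hat f(x)-f^\circ(x)=(\hat w-w^\circ)^\top(x-\mu)-\hat w^\top(\hat\mu-\mu)$. We have $\|\hat w\|\le C$, because $\hat F(\hat w)\le\log2$. Within either class, the second moment matrix of $x-\mu$ is at most $(1+\Delta^2/4)I$. So $\hat f-f^\circ$ has root mean square at most $C(\varepsilon+N^{-1/2})$ within each class. Conditioning on $H$ increases this by a factor of at most $p^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $R:=1+2\sqrt{\log N}$ and $\beta:=\log\Gamma/(2R)$, with $N$ large enough that $\beta\le\frac12$. Let $e_1$ be the first coordinate vector. The reference model $Q_0$ has $x\mid y\sim\mathcal N(ye_1,I)$. For a unit vector $u\perp e_1$, define the orthogonal unit vectors
\[
s_u:=\beta e_1+\sqrt{1-\beta^2}\,u,\qquad\nu_u:=\sqrt{1-\beta^2}\,e_1-\beta u .
\]
The model $Q_u$ is obtained from $Q_0$ by conditioning each class on $|s_u^\top x|\le R$. Its spurious feature is $s_u^\top x$, which is $\mathcal N(y\beta,1)$ truncated to $[-R,R]$. Its core block is the projection on $s_u^\perp$, which is Gaussian with identity covariance and mean $y\sqrt{1-\beta^2}\,\nu_u$.

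\paragraph{Checking the assumptions.}
Assumptions (A1) and (A2) hold by construction. The two truncated densities have the same normalizing constant, so their ratio at $s$ is $e^{2\beta s}\in[1/\Gamma,\Gamma]$. This gives (A3).

A unit Gaussian truncated to an interval has variance at most $1$, whatever its location. Exponential tilting changes only the location, so its cumulant generating function has second derivative at most $1$. For large $R$ and locations in $[-\frac12,\frac12]$, the variance is also at least $\frac12$. Hence $I\preceq\Sigma\preceq2I$, and (A4) holds with $\sigma=1$.

The derivative of the truncated mean with respect to the location is the variance. So $\delta_s=2\beta's_u$ for some $\beta'\in[\beta/2,\beta]$ that does not depend on $u$, and $\Delta\le\|\delta\|\le2$.

\paragraph{The direction $u$ cannot be identified.}
The truncation removes probability $\pi\le2e^{-(R-1)^2/2}=2N^{-2}$. The Kullback--Leibler divergence of the full sample under $Q_u$ from that under $Q_0$ is therefore $-2n\log(1-\pi)\le8d/N$.

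For $d\ge d_0$, choose a $\frac12$-separated set $\mathcal U$ of unit vectors in $e_1^\perp$ with $\log|\mathcal U|\ge c_0d$, where $c_0>0$ is absolute. By Fano's inequality, any rule that selects an element of $\mathcal U$ from the sample errs, for some $u\in\mathcal U$, with probability at least
\[
1-\frac{8d/N+\log2}{c_0d}\ge\frac12 .
\]

\paragraph{Part (i).}
The spurious shifts for distinct elements of $\mathcal U$ are at least $\beta/3$ apart. Select the element whose shift is nearest to $\tilde\delta_s$. Whenever this rule errs, $\|\tilde\delta_s-\delta_s\|\ge\beta/6$. Since $\Sigma\preceq2I$, part (i) follows.

\paragraph{Part (ii).}
At test time, let $s_u^\top x$ be $\mathcal N(0,1)$ truncated to $[-R,R]$, independently of the label and the core. This test distribution is within total variation distance $2N^{-2}$ of $x\mid y\sim\mathcal N(y\sqrt{1-\beta^2}\,\nu_u,I)$. The core probe $\nu_u$ has error $\Phi(-\sqrt{1-\beta^2})$. A constant classifier has error $\frac12$, so we only need to consider probes with $\|w\|=1$. With any intercept, such a probe has error at least
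\[
\Phi\bigl(-\sqrt{1-\beta^2}\,\max(w^\top\nu_u,0)\bigr)-2N^{-2} .
\]
Since $1-\max(w^\top\nu_u,0)\ge\|w-\nu_u\|^2/4$, its excess error is at least $c_1\|w-\nu_u\|^2-2N^{-2}$ for an absolute $c_1>0$.

The vectors $\nu_u$ are at least $\beta/2$ apart. Selecting the one nearest to $w$ shows that, for some $u$, we have $\|w-\nu_u\|\ge\beta/4$ with probability at least $\frac12$. For large $N$, the term $2N^{-2}$ is at most $c_1\beta^2/32$, and part (ii) follows.\qed

\end{document}
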